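# Total Variation Accuracy of Degenerate SDE Implementations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solver can follow the trajectories of a stochastic differential equation (SDE) closely and still be distinguished from it by one observation. This happens when noise reaches some directions weakly or not at all, and it can invalidate checks based on whitened residuals. Earlier total variation guarantees exclude the problem by a bracket condition. We determine how much regularity of the coefficients can replace that condition. A splitting solver converges in total variation for every non-explosive SDE in a Denjoy–Carleman class if and only if the class is quasianalytic. For compact analytic families, its error with $L$ substeps is $O((\log L)^2/L)$, apart from an exit probability, uniformly in the parameter, initial state and observation spacing. For tanh networks with bounded weights, the error is $O(1/L)$ and this order is sharp, whereas the worst-case Euler error can equal one for every $L$. For merely smooth coefficients, changing the solver does not help. We construct a planar SDE with additive noise and bounded smooth drift whose law is at distance at least $1-\varepsilon$ from that of every algorithm using finitely many random inputs, smooth operations and comparisons.

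## 1 Introduction

Before a fitted SDE can be compared with data by simulation, it must be solved numerically. The comparison inherits the error of the solver. Small pathwise error does not make this harmless, because a score may divide by the standard deviation of a direction that receives little noise. Consider

$$
dX_1=dW,\qquad dX_2=(\kappa\tanh X_1-\tanh X_2)\,dt,\qquad X(0)=(0,1). \tag{1}
$$

With any fixed number of Euler substeps, the bias in $X_2$ stays away from zero as $\kappa\to0$, while its standard deviation vanishes. One observation then separates the SDE from its own solver. Yet Hörmander's condition holds for every $\kappa\ne0$.

Zheng (2026) takes the complete fitted implementation as the model and bounds the rejection error of a Monte Carlo check by a gap between score distributions. That paper shows that whitening can keep the gap open near a singular covariance. It also shows that the Euler covariance can have a smaller range than the covariance of the SDE. We ask when an implementation can represent the SDE itself for every score at once. Section 2 explains why this is a question about total variation. Since fitting may return any parameter, the answer should not rely on non-degeneracy.

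Section 3 gives the positive results. Splitting converges for all analytic equations, including those whose laws are singular, and quasianalyticity is the exact regularity threshold. For a tanh network with bounded weights, one number of substeps serves all weights, states and observation spacings up to one. Section 4 gives the limitations. Its main result is that some smooth equations cannot be approximated by any finite smooth solver, even one with freely fitted coefficients.

Total variation convergence has been studied under bracket conditions. Bally and Talay (1996) obtained first-order estimates for the Euler scheme under a uniform Hörmander condition. Bally, Caramellino and Poly (2020) prove convergence under Hörmander's condition, and Rey (2024) gives rates for general schemes under a local weak version. The closest work is Kusuoka (2013), which treats Gaussian schemes such as that of Ninomiya and Victoir (2008), with bounded measurable test functions, under a global bracket condition. Our Proposition S1 is an estimate of that kind, and we claim no priority for it in the case of one fixed system and horizon. We prove it because we need uniform constants. Its covariance matrix indexed by brackets comes from the finite-generation method of Kusuoka and Stroock (1987) and Kusuoka (2003).

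To remove the global condition, we represent the equation locally as the image of a uniformly hypoelliptic one. Related charts and lifts appear in Rothschild and Stein (1976), Androulidakis and Skandalis (2009) and Street (2011). Our additional step puts noise along the fibres of the chart, which changes neither the projected diffusion nor the projected solver. We also use the argument of Nagano (1966) for analytic vector fields.

On the negative side, Hairer, Hutzenthaler and Jentzen (2015) showed that Euler approximations of smooth SDEs can converge without any polynomial rate. Fabes and Kenig (1981) found singular transition laws for continuous elliptic coefficients. Our example has bounded derivatives of every order, and it rules out convergence for all finite smooth solvers. The Supplementary Material contains the proofs.

## 2 Reference laws and solver error

### 2.1 The diffusion and its splitting implementation

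For smooth vector fields on $\mathbb R^d$, consider the Stratonovich equation

$$
dX_t=V_0(X_t)\,dt+\sum_{i=1}^m V_i(X_t)\circ dW_t^i . \tag{2}
$$

Write $P_H(x,\cdot)$ for its law at time $H$ when started at $x$, and $e^{sV}$ for the flow of $V$. A *splitting substep* of size $h$ is

$$
x\longmapsto e^{\sqrt h\,\xi^mV_m}\circ\cdots\circ e^{\sqrt h\,\xi^1V_1}\circ e^{hV_0}(x),\qquad \xi\sim N(0,I_m). \tag{3}
$$

With additive noise, this solves the zero-noise equation and then adds a Gaussian increment. All flows are exact, and an exploding trajectory is sent to a cemetery state.

Let $Q_{H,L}(x,\cdot)$ be the law after $L$ independent substeps of size $H/L$. The *solver gap* is

$$
\mathsf e(x,H,L)=d_{\rm TV}\{P_H(x,\cdot),Q_{H,L}(x,\cdot)\},\qquad d_{\rm TV}(P,Q)=\sup_A|P(A)-Q(A)|.
$$

Define brackets by $Z_{(i)}=V_i$ for $i\ge1$ and $Z_{i\alpha}=[V_i,Z_\alpha]$ for $i\ge0$. Let $\mathcal E(x)$ be the span of all $Z_\alpha(x)$. Hörmander's condition is $\mathcal E(x)=\mathbb R^d$, and none of our theorems assumes it. We write $C_b^\infty$ for bounded functions with bounded derivatives of every order.

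### 2.2 Score gaps caused by the solver

Let a target path $Y$ have law $P$, and let $R$ independent reference paths have law $Q$. For a measurable score $S$, the Monte Carlo p-value is

$$
p_R=\frac{1+\sum_{r=1}^R\mathbf 1\{S(Y^{(r)})\ge S(Y)\}}{R+1}.
$$

If $P=Q$, exchangeability gives $\mathbb P(p_R\le\alpha)\le\alpha$. Changing the law of the target therefore gives

$$
\mathbb P(p_R\le\alpha)\le\alpha+d_{\rm TV}(P,Q). \tag{4}
$$

Conversely, indicator scores show that $d_{\rm TV}(P,Q)$ is the largest gap between score CDFs. If $Q(A)=0$, the score $\mathbf 1_A$ gives the smallest possible p-value with probability $P(A)$.

## 3 When the solver gap vanishes

### 3.1 The regularity threshold

Let $(M_k)$ be nondecreasing and log-convex, with $M_0=1$ and $M_{k+1}\le A^{k+1}M_k$ for some $A$. The Denjoy–Carleman class $C^M$ consists of the smooth functions that satisfy, on each compact set and for some $C$,

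$$
|\partial^\gamma f|\le C^{|\gamma|+1}|\gamma|!\,M_{|\gamma|}\qquad\text{for all multi-indices }\gamma .
$$

The choice $M_k=1$ gives analytic functions, and $M_k=(k!)^s$ with $s>0$ gives Gevrey functions. The class is *quasianalytic* if a member that vanishes to infinite order at one point of an interval vanishes throughout it. By the Denjoy–Carleman theorem, this holds exactly when $\sum_kM_k/\{(k+1)M_{k+1}\}=\infty$.

**Theorem 1 (Quasianalytic threshold).**

(a) *If $C^M$ is quasianalytic, then $\mathsf e(x,H,L)\to0$ as $L\to\infty$ for every non-explosive equation (2) with coefficients in $C^M$, every $x$ and every $H>0$.*

(b) *If $C^M$ is not quasianalytic, then for every $\varepsilon>0$ there is $b\in C^M\cap C_b^\infty$ such that*

$$
dX_1=dW,\qquad dX_2=b(X_1,X_2)\,dt \tag{5}
$$

*has $\mathsf e(0,1,L)\ge1-\varepsilon$ for every $L$.*

In part (a), the dimension of $\mathcal E$ cannot change along the flows of the coefficients or their brackets. This is the only consequence of quasianalyticity that the proof uses.

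### 3.2 Rates that are uniform over fitted coefficients

Convergence at each parameter is not enough after fitting, since the estimate may approach a value at which $\dim\mathcal E$ drops. The next bounds hold through such values.

A *tanh network* is a feed-forward network of fixed architecture, with tanh activations, whose output is an affine function of its hidden units. Constant vector fields are included.

**Theorem 2 (Uniform solver error).** *Let the coefficients depend on a parameter $\theta$ in a compact set $\Theta\subset\mathbb R^p$.*

(a) *Suppose they are jointly real analytic in $(x,\theta)$ on a neighbourhood of $\mathbb R^d\times\Theta$. For each compact $\mathcal K\subset\mathbb R^d$ there is $C$ such that*

$$
\mathsf e_\theta(x,H,L)\le C\,\frac{(\log L)^2}{L}+\mathbb P_{\theta,x}(X\text{ leaves }\mathcal K\text{ by time }H)
$$

*for all $\theta\in\Theta$, $x\in\mathcal K$, $0<H\le1$ and $L\ge2$.*

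(b) *Suppose they are tanh networks with weights and biases $\theta$. There is $C$, depending only on the architecture and $\Theta$, such that for every $L\ge1$,*

$$
\sup_{\theta\in\Theta}\ \sup_{x\in\mathbb R^d}\ \sup_{0<H\le1}\mathsf e_\theta(x,H,L)\le \frac CL .
$$

The constants involve no inverse covariance and no lower bound on any bracket. Uniformity in $\theta$ also allows feedback controls that are held fixed within each observation interval.

**Corollary 1 (Calibration of every score).** *In Theorem 2(b), observe a path at times $H,\ldots,KH$. Let the parameter on each interval be a fixed measurable $\Theta$-valued function of the earlier observations. Generate the target from the SDE and the references by splitting, with the same initial state and parameter rule. Then every measurable score satisfies*

$$
\mathbb P(p_R\le\alpha)\le\alpha+CK/L .
$$

The score may whiten by an arbitrarily ill-conditioned covariance. The bound also survives any common reporting or reconstruction step, because Markov kernels do not increase total variation.

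## 4 How the solver and coefficients limit calibration

### 4.1 Three examples

**Euler substeps.** Take $H=1$ in (1). At $\kappa=0$, the second coordinate solves $z'=-\tanh z$ and is positive and strictly convex. One Euler step therefore falls strictly below the exact flow. The Euler map $z\mapsto z-h\tanh z$ is increasing and preserves positivity for $h\le1$, so the final Euler value is strictly too small.

The two laws are thus mutually singular at $\kappa=0$. As $\kappa\to0$, the two second coordinates converge in probability to these distinct constants. Hence the supremum of the Euler gap over $0<\kappa\le1$ equals one for every $L$. Theorem 2(b) gives $C/L$ on the same family.

**Sharpness of the order.** Start $dX_1=dW$, $dX_2=\tanh X_1\,dt$ at the origin. As $H\to0$, the variable $H^{-3/2}X_2(H)$ converges in law to $N(0,1/3)$. Its splitting counterpart converges to $N(0,b_L)$, where $3b_L=(1-1/L)(1-1/(2L))$, as in the linear family of Zheng (2026). These normal laws are at distance at least $c/L$. Total variation is lower semicontinuous under weak convergence, so the order in Theorem 2(b) cannot be improved.

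**Kinks.** Let $W$ be three-dimensional, and add coordinates $dT=dt$ and $dU=(T-|W|_1)_+\,dt$, all started at zero. The drift is a ReLU network. The first drift flow in (3) keeps $W=0$, so the solver always returns $U>0$.

For the diffusion, the probability that $|W_t|_1\le t$ for some $t\in[s,2s]$ is at most $\mathbb E\min\{1,2s/|W_s|_2\}\le C\sqrt s$. Summing over dyadic $s$ gives $\mathbb P(U_H>0)\le C\sqrt H$. Thus $\mathsf e(0,H,L)\ge1-C\sqrt H$ for every $L$, and Theorem 2(b) does not extend to ReLU networks.

### 4.2 A smooth equation that no finite solver reproduces

Call a probability law a *finite smooth implementation* if it is a countable sum of image measures $F_\#\nu$. Here $F$ is $C^\infty$ on an open subset of $\mathbb R^n$, and $\nu$ is a finite absolutely continuous measure on that set. The dimension $n\ge0$ may vary between terms, with $n=0$ giving a point mass.

This covers every algorithm that almost surely stops after finitely many draws from absolutely continuous or discrete laws, smooth operations and comparisons. Each branch of the algorithm supplies one term. Euler, Milstein, Runge–Kutta and splitting schemes are included. So are adaptive steps, exact Lévy areas, and fitted tanh or ReLU coefficients of any size.

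**Theorem 3 (Failure of all finite smooth implementations).** *For every $\varepsilon>0$ there is $b\in C_b^\infty(\mathbb R^2)$ with the following property. For every finite smooth implementation $Q$ on $\mathbb R^2$, there is a Borel set $A$ such that the solution of (5) from the origin satisfies*

$$
\mathbb P\{X(1)\in A\}\ge1-\varepsilon,\qquad Q(A)=0 .
$$

The drift equals one except in a sequence of thin gates. Each gate records one binary digit of the Brownian path as a small advance of $X_2$. The resulting law is mostly carried by a Cantor set, and is too thin to be absolutely continuous but too thick for the critical values of a smooth map. By Section 2.2, each implementation then has a score that rejects a true path at level $1/(R+1)$ with probability at least $1-\varepsilon$.

## 5 Discussion

Analyticity can replace non-degeneracy in total variation approximation, provided the solver follows the flows of the coefficients. Smoothness cannot replace it, whichever finite smooth solver is used.

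The results concern solver error only. If the data have a law other than that of the fitted SDE, the distance between those laws must be added in Corollary 1. Exact flows are an idealisation, although the argument for (1) shows that drift error cannot be tolerated uniformly. Our constants come from finite-generation theorems and are not explicit. We have not removed the logarithms in Theorem 2(a) or proved parameter uniformity in general quasianalytic classes. The positive part and projections in the SIR implementation of Zheng (2026) fall outside the positive results.

---

# Supplementary Material

Section S1 proves a global estimate, and Section S2 localises it. Section S3 deduces Theorem 1(a), Theorem 2 and Corollary 1. Section S4 proves Theorems 1(b) and 3 and can be read independently.

## S1 Splitting under global bracket relations

Let $|\alpha|$ count the entries of a bracket index, with zeros counted twice. Fix $N\ge3$, and put $\mathcal I_N=\{\alpha:|\alpha|\le N\}$ and $q=\#\mathcal I_N$. Suppose that $V_i\in C_b^\infty$ and

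$$
[V_i,Z_\alpha]=\sum_{\beta\in\mathcal I_N}c_{i\alpha}^\beta Z_\beta,\qquad c_{i\alpha}^\beta\in C_b^\infty,\qquad 0\le i\le m,\quad\alpha\in\mathcal I_N. \tag{S1}
$$

When $|i\alpha|\le N$, we use the trivial relation $c_{i\alpha}^\beta=\mathbf 1\{\beta=i\alpha\}$. Write $c_i$ for the matrix with $(\alpha,\beta)$ entry $c_{i\alpha}^\beta$.

A family of such systems is *uniform* if $d,m,N$ are fixed and the $V_i$, the $c_i$ and each of their derivatives are bounded uniformly over the family. Constants in this section depend only on the family and on any displayed orders.

**Proposition S1 (Global estimate).** *For a uniform family, $\mathsf e(x,H,L)\le C/L$ for all $x$, $0<H\le1$ and $L\ge1$.*

### S1.1 Rescaling and transport

For $0<\delta\le1$, replace $V_0$ by $\delta V_0$ and each other $V_i$ by $\sqrt\delta\,V_i$. This multiplies $Z_\alpha$ by $\delta^{|\alpha|/2}$ and $c_{i\alpha}^\beta$ by $\delta^{(|i\alpha|-|\beta|)/2}$. The latter exponent is nonnegative whenever the coefficient is nonzero. The family therefore remains uniform when we add all its rescalings. We do so, and take $H=1$ and $h=1/L$.

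A *letter* $(i,t)$ has parameter $s=t$ if $i=0$, and $s\sim N(0,t)$ if $i\ge1$. We call these drift and noise letters. A *string* is a finite sequence of letters $(i_j,t_j)$, $1\le j\le n$, with independent parameters and $\sum t_j\le m+1$. One substep is the string $(0,h),\ldots,(m,h)$.

Put $x_0=x$, $x_j=e^{s_jV_{i_j}}x_{j-1}$ and $F(s)=x_n$. Let $J_j$ be the derivative of $x_j$ in $x$. Along the trajectory, let $B$ start at $I_q$ and solve $B'=c_iB$ during each $V_i$-flow, with $c_i$ evaluated at the current state. Write $B_j$ for its value after letter $j$.

During a $V_i$-flow, the derivative of $J^{-1}Z_\alpha$ is $J^{-1}[V_i,Z_\alpha]$. Hence (S1) and uniqueness for linear equations give

$$
J_j^{-1}Z_\alpha(x_j)=\sum_\beta(B_j)_{\alpha\beta}Z_\beta(x). \tag{S2}
$$

For a noise letter $j$, let $w_j$ be row $(i_j)$ of $B_j$. With $\partial_j=\partial/\partial s_j$, we obtain

$$
\partial_jF=J_n\sum_\beta (w_j)_\beta Z_\beta(x). \tag{S3}
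$$

### S1.2 Moment bounds

Call a function $G(s)$ *controlled* if $\|\partial_{j_1}\cdots\partial_{j_k}G\|_{L^p}\le C_{k,p}$ for all $k\ge0$ and finite $p$. The bound must be uniform in the indices, string, initial state and system. Products and derivatives of controlled functions are controlled.

**Lemma S1.** *The entries of $B_j$ are controlled, and $B_j^{-1}$ has uniformly bounded moments of all orders.*

*Proof.* Let $a_i$ be uniformly $C_b^\infty$ matrix functions, and let $A'=a_iA$ during each $V_i$-flow. Fix a vector $v$ and an even $p$. Over one letter started with $A=I$, the first two derivatives of $s\mapsto|A(s)v|^p$ are bounded by $Ce^{C|s|}|v|^p$. Noise parameters have mean zero, so Taylor's formula gives

$$
\mathbb E|A(s_j)v|^p\le(1+Ct_j)|v|^p
$$

for both kinds of letter. Successive conditioning bounds all moments of the matrix product over any run of letters. This covers $B_j$, and covers $B_j^{-1}$ by taking $a_i=-c_i^\top$.

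For a row $\gamma$ of functions, put $D_i\gamma=V_i\gamma+\gamma c_i$. Then

$$
\gamma(x_j)B_j=(e^{s_1D_{i_1}}\cdots e^{s_jD_{i_j}}\gamma)(x),
$$

and $\partial_l$ inserts $D_{i_l}$ at position $l\le j$.

Let $\gamma^{[k]}$ list the partial derivatives of $\gamma$ of order at most $k$. Leibniz's rule gives $(D_i\gamma)^{[k]}=V_i\gamma^{[k]}+\gamma^{[k]}a_i$ for uniformly $C_b^\infty$ matrices $a_i$. Thus $e^{sD_i}$ acts on $\gamma^{[k]}$ by composition with the flow and multiplication by a matrix of the kind just treated. Also, $(D_i\gamma)^{[k-1]}$ is a bounded linear function of $\gamma^{[k]}$ at the same point.

For constant $\gamma$, a derivative of order $k$ is therefore a product of bounded factors and at most $k+1$ matrices with bounded moments. Hölder's inequality completes the proof. ∎

### S1.3 Non-degeneracy in the space of brackets

Suppose a string contains a run of consecutive substeps of one size $h'\in\{h,h/2\}$, whose sizes sum to at least $1/3$. Let $\mathcal R$ be the noise letters of this run, and define the $q\times q$ matrix

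$$
\Gamma=\sum_{l\in\mathcal R}t_l\,w_l^\top w_l .
$$

Its entries are controlled. This matrix is non-degenerate with high probability even when the covariance of $F$ is singular.

**Lemma S2.** *For every $p$, we have $\mathbb P(\det\Gamma<\epsilon)\le C_p\epsilon^p$ whenever $h\le\epsilon\le1$.*

*Proof. Step 1: a fixed positive probability.* First take a string of $n$ substeps of size $1/n$, and use all its noise letters in $\Gamma$. We show that there are $c>0$ and $n_0$ such that

$$
\mathbb P(v^\top\Gamma v\ge c)\ge c\qquad\text{for all unit }v\text{ and }n\ge n_0. \tag{S4}
$$

Put $y=Bv$, and let $Y_k$ be the pair of the state and $y$ after $k$ substeps. Consider functions $g(x,y)=\gamma(x)y$ with $\gamma$ uniformly $C_b^\infty$. Both $D_ig=(D_i\gamma)y$ and $\mathcal Lg=D_0g+\frac12\sum_{i\ge1}D_i^2g$ have the same form.

Let $\Delta W_k^i$ be the noise parameters of the next substep, and let $\mathcal F_k$ be the past. Taylor's formula and Lemma S1 give

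$$
g(Y_{k+1})-g(Y_k)=\sum_{i\ge1}\Delta W_k^iD_ig(Y_k)+\rho_k,
$$

$$
\|\rho_k\|_2\le C/n,\qquad \|\mathbb E(\rho_k\mid\mathcal F_k)-\mathcal Lg(Y_k)/n\|_2\le Cn^{-3/2}.
$$

Summing over a window of duration $\tau=l/n$ gives $\|g(Y_{k+l})-g(Y_k)\|_2\le C\sqrt\tau$. Apply this bound to $D_ig$ and $\mathcal Lg$, and sum again. The increment of $g$ over the window is within $C\tau$, in $L^2$, of

$$
\sum_{i\ge1}D_ig(Y_k)\sum_{j=k}^{k+l-1}\Delta W_j^i .
$$

Its conditional mean given $\mathcal F_k$ is within $C\tau^{3/2}$ of $\tau\mathcal Lg(Y_k)$.

Write $\|g\|_{[T]}=\max_{k\le Tn}\|g(Y_k)\|_2$. For $T+\tau\le1$ and $i\ge1$, it follows that

$$
\|D_ig\|_{[T]}\le\frac{2\|g\|_{[T+\tau]}}{\sqrt\tau}+C\sqrt\tau,\qquad
\|\mathcal Lg\|_{[T]}\le\frac{2\|g\|_{[T+\tau]}}{\tau}+C\sqrt\tau. \tag{S5}
$$

Suppose that $\mathbb E\,v^\top\Gamma v\to0$ along a sequence of systems, states and unit vectors, with $n\to\infty$. Call $g$ negligible if $\|g\|_{[T]}\to0$ along this sequence for every $T<1$.

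We have $v^\top\Gamma v=\sum_lt_l(B_lv)_{(i_l)}^2$, and $y$ changes by $O(n^{-1/2})$ in $L^2$ within a substep. The increment bound therefore makes each $y_{(i)}$ negligible.

By (S5), if $g$ is negligible then so are $D_ig$ for $i\ge1$ and $\mathcal Lg$. Hence so is $D_0g=\mathcal Lg-\frac12\sum_{i\ge1} D_i^2g$. Since $D_iy_\alpha=y_{i\alpha}$ when $|i\alpha|\le N$, every coordinate of $y$ is negligible. This contradicts $|y|=1$ at time zero.

Thus $\mathbb E\,v^\top\Gamma v$ is bounded below for large $n$. Its second moment is bounded above, so the Paley–Zygmund inequality proves (S4).

*Step 2: repetition on short blocks.* Return to the string in the lemma. Let $\delta\ge n_0h'$ be a multiple of $h'$. The run contains $\lfloor1/(3\delta)\rfloor$ consecutive blocks of duration $\delta$.

Rescale one block as in Section S1.1. The vector $y$ becomes $(\delta^{|\alpha|/2}y_\alpha)_\alpha$, and the block's contribution to $v^\top\Gamma v$ is unchanged. By (S4), conditional on the past, that contribution is at least $c\delta^N|y|^2$ with probability at least $c$. Here $y$ is evaluated at the start of the block.

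By Lemma S1 and a union bound, $\|B^{-1}\|\le1/\delta$ at all block starts except with probability $C_p\delta^{p-1}$. Hence

$$
\mathbb P(v^\top\Gamma v<c\delta^{N+2})\le(1-c)^{\lfloor1/(3\delta)\rfloor}+C_p\delta^{p-1}.
$$

For sufficiently small $\epsilon\ge h$, we may choose $\delta$ between $\epsilon^{1/(N+3)}$ and twice that value. Since $p$ is arbitrary, this gives $\mathbb P(v^\top\Gamma v<2\epsilon)\le C_p\epsilon^p$ for every $p$.

On the event $\|\Gamma\|\le1/\epsilon$, an eigenvalue below $\epsilon$ forces $v^\top\Gamma v<2\epsilon$ at a point of a fixed $\epsilon^2/2$-net of the sphere. The net can be chosen with at most $C\epsilon^{-2q}$ points. A union bound gives $\mathbb P(\lambda_{\min}\Gamma<\epsilon)\le C_p\epsilon^p$ for every $p$. Larger $\epsilon$ are covered by increasing $C_p$. Finally use $\det\Gamma\ge(\lambda_{\min}\Gamma)^q$. ∎

### S1.4 Exchanging two flows

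**Lemma S3.** *Suppose a string contains a run as in Lemma S2. Exchange two adjacent letters of duration $h/2$ that lie outside that run. The law of $F$ changes by at most $Ch^2$ in total variation.*

*Proof.* We may assume $h\le1/8$. Let the two indices be $i\ne j$, named so that $j\ge1$, and put $\tau=h/2$. Replace the pair by

$$
(i,u),\quad(j,v),\quad(i,\tau-u),\qquad 0\le u,v\le\tau,
$$

with parameters $a,b,a'$. At $v=\tau$, the values $u=\tau$ and $u=0$ give the two orders. At $v=0$, the law of $F$ does not depend on $u$.

*Special derivatives.* If $i\ge1$, call $\partial_a,\partial_{a'},\partial_b$ special. If $i=0$, call $\partial_a-\partial_{a'}$ and $\partial_b$ special. Each special derivative $\partial$ satisfies

$$
\partial F=J_n\sum_\beta(w_\partial)_\beta Z_\beta(x) \tag{S6}
$$

for a controlled row $w_\partial$.

For noise parameters this is (S3). In the drift case, $J_n^{-1}(\partial_a-\partial_{a'})F$ is the value of $J^{-1}V_0$ before the middle flow minus its value after that flow. The derivative of $J^{-1}V_0$ during the flow is $-J^{-1}Z_{(0,j)}$. Thus $w_\partial$ is the integral over $[0,b]$ of row $(0,j)$ of $B$. Substituting $\lambda b$, $0\le\lambda\le1$, for the integration variable shows by Lemma S1 that it is controlled.

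*Cutoff.* Choose a smooth $\psi$ with values in $[0,1]$, equal to zero below 1 and to one above 2. Define

$$
\chi=\psi\{\det\Gamma/(4h)\},\qquad \Gamma^\natural=\psi(\det\Gamma/h)\,\Gamma^{-1},
$$

with $\Gamma^\natural=0$ where $\Gamma$ is singular. The $k$th derivatives of $\psi\{z/(4h)\}$ and $\psi(z/h)/z$ are bounded by $C_k\max(z,h)^{-k}$ and $C_k\max(z,h)^{-k-1}$, respectively. Lemma S2 bounds all negative moments of $\max(\det\Gamma,h)$. Hence $\chi$ and $\Gamma^\natural$ are controlled, and $\mathbb P(\chi\ne1)\le Ch^2$, uniformly in $u,v$.

On the open set $\{\det\Gamma>2h\}$, equations (S3) and (S6) give

$$
\partial F=\sum_{l\in\mathcal R}t_l\,\eta_l\,\partial_lF,\qquad \eta_l=w_\partial\Gamma^\natural w_l^\top . \tag{S7}
$$

The coefficients $\eta_l$ are controlled.

*Integration by parts.* For a controlled family $(G_l)_{l\in\mathcal R}$, put $\operatorname{div}^*G=\sum_l(s_lG_l-t_l\partial_lG_l)$. Gaussian integration by parts gives

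$$
\mathbb E\sum_lt_lG_l\,\partial_l\varphi=\mathbb E(\varphi\operatorname{div}^*G).
$$

For a fixed string, all functions used here and their derivatives grow at most exponentially, so there are no boundary terms.

Meyer's inequality (Nualart, 2006, Section 1.5) states that, for $p\ge2$ and a dimension-free $C_p$,

$$
\|\operatorname{div}^*G\|_p\le C_p\Big\|\Big(\sum_lt_lG_l^2\Big)^{1/2}\Big\|_p+C_p\Big\|\Big(\sum_{k,l\in\mathcal R}t_kt_l(\partial_kG_l)^2\Big)^{1/2}\Big\|_p .
$$

Also, $\partial_k\operatorname{div}^*G=\operatorname{div}^*(\partial_kG)+\mathbf 1\{k\in\mathcal R\}G_k$. Since $\sum t_l\le m+1$, Minkowski's inequality shows that $\operatorname{div}^*G$ is controlled.

Fix $f\in C_b^\infty$ with $|f|\le1$. Let $G$ be controlled and supported in $\{\det\Gamma\ge4h\}$. We claim that, for a product $\mathcal D$ of at most four special derivatives,

$$
|\mathbb E\{G\,\mathcal D(f\circ F)\}|\le C. \tag{S8}
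$$

This is immediate for order zero. Otherwise apply (S7) to the innermost derivative and expand the others by Leibniz's rule. Each resulting term has the form

$$
\mathbb E\sum_l t_l\,G\,(\mathcal D'\eta_l)\,\partial_l\mathcal D''(f\circ F),
$$

where $\mathcal D''$ has lower order than $\mathcal D$. Integrating $\partial_l$ by parts gives the weight $\operatorname{div}^*(G\,\mathcal D'\eta)$. This is controlled and is supported in the same closed set. Induction proves (S8).

*Conclusion.* Put $g(u,v)=\mathbb E\{\chi f(F)\}$. As a function of the parameters $s$, the cutoff $\chi$ does not depend on $u,v$. The heat equation therefore gives $\partial_u\partial_vg=\mathbb E\,\mathcal T(\chi\, f\circ F)$, where

$$
\mathcal T=\tfrac14(\partial_a^2-\partial_{a'}^2)\partial_b^2\quad(i\ge1),\qquad
\mathcal T=\tfrac12(\partial_a-\partial_{a'})\partial_b^2\quad(i=0).
$$

By Leibniz's rule and (S8), this mixed derivative is bounded. Thus

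$$
|g(\tau,\tau)-g(0,\tau)-g(\tau,0)+g(0,0)|\le Ch^2 .
$$

Removing $\chi$ at the four corners costs another $Ch^2$, and the two terms with $v=0$ then cancel. Taking the supremum over $f$ proves the lemma. ∎

**Proof of Proposition S1.** Assume $L\ge8$. Two substeps of size $h/2$ can be sorted by index using at most $(m+1)^2$ adjacent exchanges. After sorting, adjacent flows of the same field merge, giving exactly the law of one substep of size $h$.

Convert the $L$ pairs of half substeps one at a time. Throughout each conversion, either the earlier full substeps or the later half substeps have sizes summing to at least $1/3$. Lemma S3 therefore gives

$$
d_{\rm TV}\{Q_{1,L}(x,\cdot),Q_{1,2L}(x,\cdot)\}\le CLh^2=C/L .
$$

The splitting laws converge weakly to $P_1(x,\cdot)$. Indeed, for $f\in C_b^\infty$, the functions $P_tf$, $t\le1$, have uniformly bounded derivatives of each order. On these functions, a substep and the diffusion over time $h$ agree up to $O(h^{3/2})$ by Taylor's formula, and the errors telescope.

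Sum the preceding bound over $L,2L,4L,\ldots$ and use lower semicontinuity of total variation. ∎

## S2 Lifting and localisation

Cutting off the coefficients can destroy the relations (S1). We therefore cut off a lifted system instead.

Say that *local relations* hold at $x$ if there are a ball $\mathcal B$ about $x$, an integer $N\ge3$ and a set $\mathcal O\ni x$ such that, for every $U\in\{V_0\}\cup\{Z_\alpha:\alpha\in\mathcal I_N\}$:

- the local flow of $U$ preserves $\mathcal O$;
- on $\mathcal O\cap\mathcal B$, each $[U,Z_\beta]$ with $\beta\in\mathcal I_N$ is a linear combination of the $Z_\gamma$, $\gamma\in\mathcal I_N$, with coefficients smooth on $\mathcal B$.

They hold *uniformly* over a collection of states and systems if $N$ is bounded, the radii are bounded below, and the fields, coefficients and each of their derivatives are uniformly bounded on the balls.

**Lemma S4 (Local estimate).** *Under uniform local relations, $\mathsf e(x,H,L)\le C/L+Ce^{-c/H}$ for $0<H\le1$.*

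*Proof. The chart.* Enumerate $\mathcal I_N$ as $1,\ldots,q$. On a ball of uniform radius $r$ about zero in $\mathbb R^{1+q}$, define

$$
\pi(t,z)=e^{tV_0}\circ e^{z_qZ_q}\circ\cdots\circ e^{z_1Z_1}(x).
$$

For small $r$, all these flows stay in $\mathcal O\cap\mathcal B$.

We have $\partial_t\pi=V_0\circ\pi$. The derivative $\partial_{z_\beta}\pi$ is $Z_\beta$ transported through the later flows. The argument for (S2), applied to the local relations, gives

$$
\partial_{z_\beta}\pi=\sum_\gamma A_{\beta\gamma}(t,z)\,Z_\gamma\circ\pi .
$$

The matrix $A$ is built from solutions of linear equations with smooth coefficients. It satisfies $A(0)=I_q$ and has uniformly bounded derivatives. Shrink $r$ so that $\|A-I_q\|\le1/2$.

Define

$$
\widetilde Z_\gamma=\sum_\beta(A^{-1})_{\gamma\beta}\,\partial_{z_\beta},\qquad \widetilde V_0=\partial_t,\qquad \widetilde V_i=\widetilde Z_{(i)}.
$$

Then $D\pi\,\widetilde Z_\gamma=Z_\gamma\circ\pi$ and $D\pi\,\widetilde V_i=V_i\circ\pi$. The fields $\widetilde Z_\gamma$ form a uniformly non-degenerate frame for the $z$-directions. We make no assumption on the rank of $D\pi$.

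*Noise along the fibres.* For $0\le i\le m$ and $|i\alpha|\le N$, put

$$
K_{i\alpha}=\widetilde Z_{i\alpha}-[\widetilde V_i,\widetilde Z_\alpha].
$$

Brackets of $\pi$-related fields are $\pi$-related, so $D\pi\,K_{i\alpha}=0$. These fields have no $t$-component.

Adjoin them as additional noise fields. The identity $\widetilde Z_{i\alpha}=[\widetilde V_i,\widetilde Z_\alpha]+K_{i\alpha}$ shows by induction that each $\widetilde Z_\alpha$ is a sum of boundedly many brackets of the enlarged system, each of weight at most $N$. These brackets therefore span the $z$-directions uniformly.

*A global system.* Choose smooth cutoffs $\zeta$ and $\zeta'$. Let $\zeta$ equal one on the ball of radius $3r/4$ and be supported in the ball of radius $r$. Let $\zeta'$ equal one on the ball of radius $r/4$ and be supported in the ball of radius $r/2$. On $\mathbb R^{1+q}$, take drift $\partial_t$ and noise fields

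$$
\zeta\widetilde V_1,\ldots,\zeta\widetilde V_m,\qquad \zeta K_{i\alpha},\qquad (1-\zeta')\partial_{z_1},\ldots,(1-\zeta')\partial_{z_q}.
$$

Its brackets $Z'_\alpha$ are uniformly $C_b^\infty$ and lie in the $z$-directions.

The $q\times q$ matrix $\sum_{|\alpha|\le N}Z'_\alpha Z'^\top_\alpha$ is uniformly positive definite. Inside the ball of radius $r/2$ this follows from the preceding paragraph, and outside it follows from the last $q$ fields. Least-squares coefficients now give (S1) with uniform bounds. By Proposition S1, the lifted solver gap is at most $C/L$.

*Projection.* Start both lifted processes at zero. Inside the ball of radius $r/4$, the last $q$ fields vanish and the flows of $K_{i\alpha}$ preserve $\pi$. Until they leave that ball, the lifted diffusion and solver therefore project to the original diffusion and solver. For the diffusion, this follows from the Stratonovich chain rule and pathwise uniqueness. Total variation decreases under $\pi$, extended measurably outside its domain. It remains to bound the two exit probabilities.

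For the diffusion, the exponential martingale inequality gives $Ce^{-c/H}$. For the solver, the displacement after any letter is a martingale plus $O(H+\sum s_l^2)$, where the sum is over noise letters. The martingale has conditionally Gaussian increments of total variance at most $CH$. Displacement during a letter is $O(|s_l|)$. Finally, $\mathbb E\exp\{\sum s_l^2/(4H)\}\le C$. These bounds give $Ce^{-c/H}$ for the entire solver trajectory as well. ∎

**Proposition S2 (Joining local estimates).** *If local relations hold uniformly on a compact set $\mathcal K$, then for $x\in\mathcal K$, $0<H\le1$ and $L\ge2$,*

$$
\mathsf e(x,H,L)\le C(\log L)^2/L+\mathbb P_x(X\text{ leaves }\mathcal K\text{ by time }H).
$$

*Proof.* Let $n=\lceil(2/c)\log L\rceil$, with $c$ from Lemma S4. We may assume $n\le L/2$, since bounded $L$ can be absorbed into $C$. Divide the substeps into $n$ consecutive blocks of nearly equal size. Each block has duration at most $2/n$ and at least $L/(2n)$ substeps.

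Couple the diffusion and solver maximally over each block, for as long as their states agree and lie in $\mathcal K$. The probability that they fail to agree at time $H$ is at most the exit probability plus

$$
n\{2Cn/L+Ce^{-cn/2}\}\le C'(\log L)^2/L .\qquad∎
$$

## S3 Proofs of the convergence results

By the Jacobi identity, the real linear span of the $Z_\alpha$ is closed under brackets with $V_0$ and with each $Z_\beta$.

**Proof of Theorem 2(a).** Fix $(x_0,\theta_0)\in\mathcal K\times\Theta$. The ring of real-analytic germs at this point is Noetherian. Hence the module generated by all the $Z_\alpha(x,\theta)$ is generated by those with $\alpha\in\mathcal I_N$, for some $N\ge3$.

The finitely many brackets required in the local relations belong to this module. They therefore have representations with analytic coefficients on a common neighbourhood of $(x_0,\theta_0)$. On a smaller neighbourhood, local relations hold uniformly with $\mathcal O=\mathbb R^d$. Cover $\mathcal K\times\Theta$ by finitely many such neighbourhoods and apply Proposition S2. ∎

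**Proof of Theorem 2(b).** Let $u=u(x,\theta)$ list all hidden units. Each component of each $V_i$ is a polynomial in $(u,\theta)$. Since $\tanh'=1-\tanh^2$, induction through the layers shows that each $\partial u_j/\partial x_l$ is also such a polynomial.

Thus every $Z_\alpha$ is represented by a vector of polynomials in $(u,\theta)$. By Hilbert's basis theorem, the submodule generated by these vectors is generated by those with $\alpha\in\mathcal I_N$, for some $N\ge3$. This gives (S1) with coefficients polynomial in $(u,\theta)$.

All $x$-derivatives of these coefficients and of the $V_i$ are again such polynomials. They are bounded because $|u_j|\le1$ and $\Theta$ is compact. Proposition S1 applies. ∎

**Proof of Corollary 1.** Couple the two paths maximally over successive observation intervals. While the observations agree, they use the same parameter. Each interval has failure probability at most $C/L$. The path laws are therefore within $CK/L$, and (4) applies. ∎

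**Proof of Theorem 1(a).** Rescale time so that $H=1$. We use the standard facts that $C^M$ is closed under products, composition and differentiation, and that ordinary differential equations with $C^M$ coefficients have $C^M$ solutions (Komatsu, 1980).

*The dimension is constant along flows.* Let $U$ be $V_0$ or one of the brackets, and let the covector $\ell$ annihilate $\mathcal E(y)$. Consider

$$
t\longmapsto\ell\big[\{De^{tU}(y)\}^{-1}Z_\alpha(e^{tU}y)\big].
$$

The inverse Jacobian solves a linear differential equation, so this function belongs to $C^M$. Its $k$th derivative at zero is $\ell\{(\operatorname{ad}_U^kZ_\alpha)(y)\}=0$. By quasianalyticity it vanishes on the interval of existence.

Hence $\mathcal E(e^{tU}y)\subset De^{tU}(y)\,\mathcal E(y)$, and reversing the flow gives equality. The closed sets $\Sigma_k=\{y:\dim\mathcal E(y)\le k\}$ are therefore invariant under all these flows, in both time directions. Put $\Sigma_{-1}=\varnothing$, $r=\dim\mathcal E(x)$ and $\mathcal O=\Sigma_r\setminus\Sigma_{r-1}$.

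*The diffusion stays in $\mathcal O$.* For this step, multiply the fields by a compactly supported cutoff equal to one on a large ball. Their flows still preserve each $\Sigma_k$. Splitting preserves $\Sigma_k$ and converges weakly, by the argument at the end of Section S1, which does not use (S1). Thus a diffusion started in $\Sigma_k$ remains there.

For these coefficients, the equation generates a stochastic flow of diffeomorphisms $\varphi_t$. The inverse $\varphi_1^{-1}$ has the law of the time-one flow for the fields $-V_i$ (Kunita, 1990, Chapter 4). Apply the preceding invariance to that equation and to a countable dense subset of $\Sigma_k$. Continuity gives $\varphi_1^{-1}(\Sigma_k)\subset\Sigma_k$ almost surely.

Consequently, a diffusion started outside $\Sigma_k$ is almost surely outside it at time one. Since $\Sigma_k$ is absorbing, the strong Markov property shows that it is not visited earlier. Letting the cutoff ball grow and using non-explosion proves that $X_t\in\mathcal O$ for all $t\le1$.

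*Local relations hold on $\mathcal O$.* At $y\in\mathcal O$, choose $r$ brackets forming a basis of $\mathcal E(y)$, and choose $N\ge3$ so that $\mathcal I_N$ contains their indices. They remain independent on a ball about $y$, and so span $\mathcal E$ at every point of $\mathcal O$ in that ball. Least squares gives coefficients that are smooth on the ball and represent the required brackets on $\mathcal O$. When $r=0$, take zero coefficients. By a finite cover, local relations hold uniformly on each compact subset of $\mathcal O$.

The compact sets

$$
\mathcal K_n=\{y\in\Sigma_r:|y|\le n,\ \operatorname{dist}(y,\Sigma_{r-1})\ge1/n\}
$$

eventually contain any compact subset of $\mathcal O$, including the range of the path on $[0,1]$. Their exit probabilities therefore tend to zero. Apply Proposition S2, let $L\to\infty$, and then let $n\to\infty$. ∎

## S4 The planar construction

### S4.1 Gates and recorded digits

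For $k\ge k_0$, with $k_0$ large, put

$$
t_k=k^{-1},\qquad \ell_k=k^{-3},\qquad r_k=k^{-6},\qquad w_k=k^{-16}.
$$

Let $G_k$ be the square wave $\lfloor x/\ell_k\rfloor\bmod2$, convolved with a smooth probability density supported in $[-r_k,r_k]$. Let $\rho_k$ be a smooth probability density supported in the *gate* $[t_k,t_k+w_k]$. The gates are disjoint subsets of $(0,1/2)$. Define

$$
b(x_1,x_2)=1+\sum_{k\ge k_0}\epsilon_kG_k(x_1)\rho_k(x_2), \tag{S9}
$$

where

$$
0<\epsilon_k\le6^{-k},\qquad \epsilon_{k+1}\le\epsilon_k/6,\qquad \epsilon_k\sup\rho_k\le1 .
$$

For Theorem 3, use rescalings of one fixed smooth density and take $\epsilon_k=6^{-k}$. Derivatives of order $j$ of the $k$th summand are at most $C_j6^{-k}k^{16(j+1)}$. Hence $b\in C_b^\infty$.

For Theorem 1(b), non-quasianalyticity supplies probability densities $\phi$ with arbitrarily small support and $|\phi^{(j)}|\le C_\phi\,j!M_j$. To obtain them, convolve uniform densities of widths $a_0,a_1,\ldots$, which gives $|\phi^{(j)}|\le2^j/(a_0\cdots a_j)$ (Hörmander, 1990, Section 1.3). Take $a_j=2M_{j-1}/(jM_j)$ beyond a large index and take the earlier widths small. The total width is then as small as required.

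Log-convexity gives $M_jM_l\le M_{j+l}$. With these densities, derivatives of order $j$ of $G_k\rho_k$ are therefore at most $C_kj!M_j$. Choosing also $\epsilon_k\le2^{-k}/C_k$ gives $b\in C^M\cap C_b^\infty$.

In either case, $X_2$ increases with speed at least one. Passing gate $j$ saves at most $\epsilon_j$ units of time, since $1-1/b\le\epsilon_j\rho_j$ there. For large $k_0$, we have $\sum_{j\ge k}\epsilon_j\le w_k$. Gate $k$ is therefore crossed within the time window

$$
I_k=[t_k-w_k,\,t_k+w_k],
$$

whatever path is supplied as the first coordinate.

Let $\eta_k=\lfloor W_{t_k}/\ell_k\rfloor\bmod2$. Define $\Omega_0$ to be the event that, for every $k\ge k_0$,

$$
\operatorname{dist}(W_{t_k},\ell_k\mathbb Z)>2r_k,\qquad \sup_{|t-t_k|\le2w_k}|W_t-W_{t_k}|\le r_k .
$$

A unimodal probability density $p$ satisfies

$$
\sum_{j\in\mathbb Z}p(x+j\ell)\le\ell^{-1}+\sup p . \tag{S10}
$$

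Thus the first requirement fails with probability at most $Ck^{-3}$. Kolmogorov's maximal inequality bounds failure of the second by $Cw_k/r_k^2=Ck^{-4}$. Hence $\mathbb P(\Omega_0^c)\le Ck_0^{-2}$.

On $\Omega_0$, we have $G_k(W_t)=\eta_k$ throughout $I_k$. Gate $k$ then saves exactly $\delta_k\eta_k$ units of time, where

$$
\delta_k=\int\frac{\epsilon_k\rho_k(z)}{1+\epsilon_k\rho_k(z)}\,dz\in[\epsilon_k/2,\epsilon_k].
$$

Since $b=1$ beyond the gates,

$$
X_2(1)=1+\sum_{k\ge k_0}\delta_k\eta_k\qquad\text{on }\Omega_0. \tag{S11}
$$

### S4.2 The law of the digits

Let $\mu$ be the unconditional law of the right side of (S11). It is carried by the compact set

$$
\mathcal C=\Big\{1+\sum_{k\ge k_0}\delta_ka_k:a_k\in\{0,1\}\Big\}.
$$

We have $\delta_{k+1}\le\delta_k/3$. Thus $\mathcal C$ is covered by $2^{k-k_0+1}$ intervals of length at most $6^{-k}$, and has Lebesgue measure zero. Two digit sequences that differ at some index at most $k$ give points at least $\delta_k/2$ apart.

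Conditional on the Brownian path up to $t_{k+1}$, the variable $W_{t_k}$ is Gaussian with variance $1/\{k(k+1)\}$, so its density is at most $k$. Apply (S10) with period $2\ell_k$. Each value of $\eta_k$ has conditional probability at most $1/2+k\ell_k\le2/3$.

Conditioning in increasing time order, each pattern of $(\eta_{k_0},\ldots,\eta_k)$ has probability at most $(2/3)^{k-k_0+1}$. Therefore

$$
\mu(I)\le(2/3)^{k-k_0+1}\qquad\text{for every interval with }|I|<\delta_k/2. \tag{S12}
$$

In particular, $\mu$ has no atoms.

When $\epsilon_k=6^{-k}$, (S12) gives $\mu(I)\le C_{k_0}|I|^s$ with $s=\log(3/2)/\log6>0$. In that case, $\mu$ gives zero mass to every set of Hausdorff dimension zero.

### S4.3 Separation from solver laws

**Proof of Theorem 3.** Write $Q=\sum_j(F_j)_\#\nu_j$, and let $f_j$ be the second component of $F_j$. The restriction of $\nu_j$ to $\{\nabla f_j\ne0\}$ has an absolutely continuous image under $f_j$, by the implicit function theorem and Fubini's theorem. That image gives no mass to $\mathcal C$.

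For a real $C^k$ function on an open subset of $\mathbb R^n$, $n\ge1$, the critical values have zero $(n/k)$-dimensional Hausdorff measure (Federer, 1969, Theorem 3.4.3). The critical values of each $f_j$ therefore form a $\sigma$-compact set of dimension zero. Terms with $n=0$ contribute single points.

Let $D$ be the union of these countably many sets, and put $A=\mathbb R\times(\mathcal C\setminus D)$. Then $Q(A)=0$. Since $\mu(D)=0$, equation (S11) gives

$$
\mathbb P\{X(1)\in A\}\ge1-Ck_0^{-2}.
$$

Choose $k_0$ so that $Ck_0^{-2}\le\varepsilon$. ∎

**Proof of Theorem 1(b).** Put $h=1/L$. The second coordinate of the splitting solver is the time-one value of

$$
z'(t)=b\{W_{h\lfloor t/h\rfloor},z(t)\},\qquad z(0)=0 .
$$

It also crosses gate $k$ during $I_k$.

Let $\Omega_L$ be the event that $G_k(W_{jh})\in\{0,1\}$ whenever $j\ge1$ and the substep $[jh,(j+1)h)$ meets $I_k$. If $h\le w_k$, this requirement for gate $k$ holds on $\Omega_0$. If $h>w_k$, at most three substeps meet $I_k$, and those with $j\ge1$ have $jh\ge t_k/4$. By (S10), the requirement then fails with probability at most $Ck^{-3}$. Thus $\mathbb P(\Omega_L^c)\le Ck_0^{-2}$, uniformly in $L$.

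All but finitely many windows $I_k$ lie in the first substep, where $G_k(W_0)$ is deterministic. On $\Omega_L$, the equation for $z$ is therefore determined by finitely many binary values. Hence $z(1)$ lies in a deterministic finite set $D_L$ on that event.

The measure $\mu$ has no atoms, so (S11) gives $\mathbb P\{X_2(1)\in D_L\}\le\mathbb P(\Omega_0^c)$. It follows that

$$
\mathsf e(0,1,L)\ge\mathbb P(\Omega_L)-\mathbb P(\Omega_0^c)\ge1-Ck_0^{-2}
$$

for every $L$. Taking $k_0$ large completes the proof. ∎
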